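# Edge-Pool: A Square-Root Law for Distributed Offloading on the Mobile Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobile users who choose edge servers without a controller cannot, in general, avoid regret that is linear in time. Kim, Zuo, Zhang and Joe-Wong identified this barrier for split learning and left open how small its slope can be. We determine the optimal exponent for large networks. Suppose that a fraction $p$ of the users moves per round on average, and that each location is in range of a bounded number of the $S$ servers. We present Edge-Pool, in which $U\ge p^{-1/2}$ users learn their rewards online and coordinate only through collisions. For every fixed $\delta>0$, its long-run regret per user and round is $p^{1/2-\delta}\,\mathrm{polylog}\,S$, for any server layout and mobility pattern. Every distributed algorithm loses $\Omega(\sqrt p)$ in the worst case. The main ingredient is a parallel algorithm for weighted bipartite matching with additive error $\tilde O(\epsilon m)$, depth $\tilde O(1/\epsilon)$ and work $\tilde O(m\epsilon^{-\delta})$ on graphs of size $m$.**

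## I. Introduction

In split learning, a device trains part of a model and offloads the rest to an edge server. The best assignment of devices to servers changes as the devices move. Kim et al. [1] formulate this problem as a multi-player bandit called Edge-MSL. They show that a central controller achieves regret $O(U\sqrt{ST\ln T})$ over $T$ rounds, but that it scales poorly. They also show that distributed users suffer linear regret.

The slope of that regret is the price of having no controller, and [1] does not determine it. Its lower bound contains a recovery probability that depends on the algorithm. Its reservation algorithm, Edge-MSL:D, has an estimated collision rate that approaches a constant as the network grows [1, Remark 1]. This leaves a basic question: **in a large network, how much reward must distributed users lose to mobility?**

### A. Challenges: Coordination at Scale

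Suppose that each user may lose $\epsilon$ per round. An allocation then becomes too old after about $\epsilon/p$ rounds. Users can signal by colliding, but signaling forfeits reward, so only about $\epsilon U$ of them can do it at once. A single leader cannot keep up, since it hears one bit per round while $pU$ users move.

To reach $\epsilon=\sqrt p$ by recomputing the allocation, users must find a near-optimal matching in about **$1/\epsilon$ rounds** with about **$U$ bits in total**. Known algorithms meet at most one of these requirements. Auctions and first-order methods use a factor $1/\epsilon$ too much work. Almost-linear-time flow algorithms make their updates one after another.

### B. Edge-Pool: A Square-Root Law

Our **technical contributions** are the following.

- We give a *parallel matching algorithm* that meets both requirements, up to logarithms and an arbitrarily small power of $1/\epsilon$ (Theorem 1).
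- We prove a *lower bound* of $\sqrt p\,UT/60$ for every distributed algorithm (Theorem 2). It holds with known rewards and independent Markov mobility.
- We give a *distributed algorithm* that uses only collisions (Theorem 3). With at most $d$ servers in range of a location, its regret is
$$\tilde O\big(\sqrt d\,p^{1/2-\delta}\big)\,U\,(T+S/p)+O\big(U\sqrt{ST\ln (ST)}\big).$$
The second term is essentially the centralized regret of [1].

Section II reviews related work, and Section III states the model. Section IV develops the parallel algorithm. Section V proves the distributed bounds. Section VI compares allocation methods, and Section VII concludes.

## II. Related Work

Work on **multi-player bandits** achieves sublinear regret for stationary heterogeneous rewards [2], [4], and also treats i.i.d. contexts [5]. Signaling through deliberate collisions is taken from [3], [4]. In [4], a leader collects the statistics and computes the matching, which is too slow when many users move in every round.

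For **approximate matching** with error $\epsilon$ per vertex, auctions [6] take $O(m/\epsilon)$ work. Accelerated methods take $\tilde O(m/\epsilon)$ work and $\tilde O(1/\epsilon)$ depth [7], [8]. Exact algorithms take $m^{1+o(1)}$ sequential time [9], [10], or $\tilde O(m+n^{3/2})$ work and $\tilde O(\sqrt n)$ depth on $n$ vertices [11]. To our knowledge, Theorem 1 is the first result to combine almost-linear work with $\tilde O(1/\epsilon)$ depth on sparse graphs.

Our **techniques** build on several earlier ideas. Optimizing a dual barrier by shifting prices on the cuts of a tree comes from [10]. Inserting edges into tree sparsifiers level by level comes from [12]. Rebuilding levels after repeated failures comes from [9]. We add a step that moves many cuts at once. We also add an averaging argument that recovers a matching even though the tree uses outdated capacities. Undirected flow routines [13] serve as a black box. Periodic recomputation [14] and long alternating paths as hard instances [15] are standard in dynamic matching.

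## III. System Model and Problem Formulation

**Physical Model.** Following [1], there are $U\le S$ users, $S$ servers and rounds $t\in[T]$. User $u$ knows its location $l_u^t$, its data quality $Y_u\in[0,1]$, and the indicators $X_{l_u^t,s}\in\{0,1\}$ of the servers in range. At most $d$ servers are in range of any location. As noted in [1], $d$ is not expected to grow with the network. We assume nothing else about the layout.

**User Mobility.** Locations follow any process that is independent of the users' random choices and of the reward noise. The expected total number of moves is at most $pUT$. This includes the Markov model of [1].

**Service Offloading and Reward.** In each round, each user sends a request to one server. A user $u$ that is served by $s$ observes the reward $Y_uX_{l_u^t,s}\,\mathrm{Bernoulli}(\mu_{u,s})$, where $\mu$ is unknown. A request to an out-of-range server earns nothing, but it can still collide.

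**Collisions.** Each user learns whether its request collided. After a collision, either nobody is served or one uniformly random contender is served. Our results hold in both cases.

**Optimization Problem Formulation.** Let $\mathrm{OPT}_t$ be the maximum weight of a matching under the weights $Y_uX_{l_u^t,s}\mu_{u,s}$. The regret $\mathcal R(T)$ is the expectation of $\sum_t\mathrm{OPT}_t$ minus the total reward.

In a *distributed* algorithm, each user knows its own index, the round number, and $U,S,d,p,T$. It otherwise sees only its own locations and feedback. Local computation is not charged.

**Notation.** The symbol $\tilde O$ hides a power of $\log m$ in Section IV and of $\log S$ in Section V. Its exponent and constant depend only on the fixed parameter $k$ or $\delta$. Work and depth refer to the concurrent-read, concurrent-write parallel random-access machine (PRAM).

## IV. Centralized Allocation in Parallel

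We first solve a single allocation problem with known weights.

**Theorem 1** (Parallel Allocation)**.** *Fix an integer $k\ge3$. Consider a bipartite graph with weights $w_e\in[0,1]$ and maximum matching weight $\mathrm{OPT}$. Let $m$ be at least the number of edges plus twice the number of vertices, and let $h\in[2,m]$ be a power of two. With probability at least $1-1/m$, a matching of weight $\mathrm{OPT}-\tilde O(m/h)$ can be found in $\tilde O(mh^{3/k})$ work and $\tilde O(h)$ depth.*

We may assume that $m$ exceeds a constant depending on $k$. The proof uses the following result.

**Fact 1** (Agarwal et al. [13])**.** *Consider a connected undirected graph with $N$ edges and capacities $c$ of polynomially bounded ratio. The following can be computed with high probability in $N\,\mathrm{polylog}\,N$ work and $\mathrm{polylog}\,N$ depth.*

*(a) A rooted tree of height at most $\alpha=\mathrm{polylog}\,N$ whose leaves are the vertices, with the following property. If a zero-sum demand $b$ satisfies $|b(X)|\le c(\partial X)$ for the leaf set $X$ of every subtree, then $b$ can be routed within capacities $\alpha c$.*

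*(b) A $(1-\epsilon)$-approximate maximum flow, with both resource bounds multiplied by $\epsilon^{-3}$.*

Before each call we add pendant vertices, if needed, to reach $m^{1/k}$ vertices, and we delete them from the output. Capacity ratios polynomial in $m$ are then allowed, and each call fails with probability at most $m^{-10}$. One value $\alpha=\mathrm{polylog}\,m$ serves for all calls, and we assume below that they all succeed. Numbers are kept to $O(\log m)$ bits. The resulting inverse-polynomial errors fit within the slack of our inequalities.

### A. Smoothed Prices

**The Network.** Add a hub $o$, and let $V$ be the resulting vertex set. Direct each edge from its user to its server. Add arcs $o\to u$ and $s\to o$ of weight zero for all users and servers. Call all these arcs $E$. Matchings correspond to $\{0,1\}$-valued circulations on $E$. Also add an *anchor* arc $o\to v$ of weight zero for each $v\ne o$. There are at most $m$ arcs in total.

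For prices $y\in\mathbb R^V$ and a scale $\sigma\in[1,h]$, put
$$\nabla_ey=y_{\mathrm{head}(e)}-y_{\mathrm{tail}(e)},\qquad \gamma_e=\sigma w_e+\nabla_ey.$$
Each arc has a convex penalty $\phi_e$ and a capacity $c_e$:
$$\begin{aligned}
e\in E:&\quad \phi_e(\gamma)=\gamma_+-\tfrac12\ln(1+|\gamma|),&& c_e(\gamma)=1/(1+|\gamma|);\\
e\text{ an anchor}:&\quad \phi_e(\gamma)=\cosh(\gamma/\sigma),&& c_e(\gamma)=\cosh(\gamma/\sigma)/\sigma.
\end{aligned}$$
The prices induce flows $x_e=\phi_e'(\gamma_e)$. For $e\in E$ we have $\min(x_e,1-x_e)=c_e/2$. The algorithm decreases
$$\Psi(y)=\sum_e\phi_e(\gamma_e)-\sigma\,\mathrm{OPT}.$$
The gradient of $\Psi$ is the vector of net inflows of $x$. We write $\|\Delta\|_c=\sum_ec_e|\nabla_e\Delta|$.

**The Comparator.** Let $x^\circ$ be the circulation of an optimal matching, extended by zero on the anchors. Let $\pi_v\in[0,1]$ be optimal duals of the matching linear program. Set $y_o^\circ=0$, $y_u^\circ=\sigma\pi_u$ and $y_s^\circ=-\sigma\pi_s$. By complementary slackness, each $e\in E$ has $\gamma_e^\circ\ge0$ if $x_e^\circ=1$, and $\gamma_e^\circ\le0$ if $x_e^\circ=0$. Since $x^\circ$ is a circulation,
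$$W(y):=\langle\nabla\Psi(y),y-y^\circ\rangle=\sum_e(x_e-x_e^\circ)(\gamma_e-\gamma_e^\circ).\tag{1}$$

**Lemma 1** (Properties of the Potential)**.**

*(a) Let $\theta\le1/2$ and $\hat c=c_e(\hat\gamma)$. If $|\gamma-\hat\gamma|\le\theta\max(1,1/\hat c)$, then $c_e(\gamma)\in[\hat c/2,2\hat c]$ and $|\phi_e'(\gamma)-\phi_e'(\hat\gamma)|\le2\theta\hat c$.*

*(b) Each of $\Psi(y)$, $\frac12\|y-y^\circ\|_c$ and $\sum_{e\in E}|\gamma_e^\circ||x_e-x_e^\circ|$ is at most $W(y)+2m$.*

*(c) Suppose $\Psi(y)\le m^2$. Then $|y_v-y_o|=O(\sigma\log m)$ for all $v$. The anchor penalties sum to at most $\Psi(y)+O(m\log m)$, so $\Psi(y)\ge-O(m\log m)$. Doubling both $\sigma$ and $y$ gives potential at most $2\Psi(y)+O(m\log m)$.*

*Proof:* (a) On $E$, the quantity $1+|\gamma|$ is within a factor $1\pm\theta$ of $1/\hat c$, and $\phi_e''=c_e^2/2$. On an anchor, $|\gamma-\hat\gamma|\le\theta\sigma$, so $c_e$ changes by a factor of at most $e^\theta$, and $\phi_e''=c_e/\sigma$. Integrate $\phi_e''$ in each case.

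(b) Complementary slackness gives $\sum_E(\gamma_e^\circ)_+=\sigma\mathrm{OPT}$. Hence $\Psi(y^\circ)\le m\cosh1\le2m$, and convexity gives the first bound.

Let $W_e$ be a term of (1). For $e\in E$, assume by symmetry that $x_e^\circ=0$. Then
$$W_e=x_e|\gamma_e^\circ|+x_e\gamma_e\ge x_e|\gamma_e^\circ|-\tfrac12.$$
We also claim that every arc satisfies
$$W_e\ge\tfrac12c_e|\gamma_e-\gamma_e^\circ|-2.$$
For $e\in E$ with $\gamma_e\ge\gamma_e^\circ$, use $x_e\ge c_e/2$. If instead $\gamma_e<\gamma_e^\circ\le0$, then $x_e=c_e/2$ and $c_e|\gamma_e-\gamma_e^\circ|\le1$.

For an anchor, put $z=\gamma_e/\sigma$ and $z^\circ=\gamma_e^\circ/\sigma\in[-1,1]$. The claim becomes $(z-z^\circ)\sinh z\ge\frac12|z-z^\circ|\cosh z-2$. For $|z|\ge1$ it follows from $\tanh1>\frac12$. For $|z|<1$ and $W_e\ge0$ it follows from $\cosh1<2$. In the remaining case $|z-z^\circ|\le1$, and $\sinh1+\frac12\cosh1<2$. Summing over arcs gives the other two bounds.

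(c) Write $\Psi=D+Q-\frac12\sum_E\ln(1+|\gamma_e|)$, where $Q$ is the total anchor penalty and $D=\sum_E\big((\gamma_e)_+-x_e^\circ\gamma_e\big)\ge0$. With $z=\max_v|y_v-y_o|/\sigma$,
$$\cosh z\le Q\le m^2+\tfrac m2\ln\big(2m(1+z)\big).$$
Thus $z=O(\log m)$ and $D+Q\le\Psi+O(m\log m)$. After doubling, the potential is at most $2D+Q$. ∎

**Stored Values.** The algorithm cannot afford to read every arc after each price change. It therefore stores a value $\hat\gamma_e$ for each arc, with the corresponding flow $\hat x_e$ and capacity $\hat c_e$. To *refresh* $e$ is to set $\hat\gamma_e=\gamma_e$. Every refresh is logged. Let $\hat g$ be the vector of net inflows of $\hat x$. We call $(y,\hat\gamma)$ the *state*.

### B. A Stack of Cut Trees

We maintain a rooted tree that has all of $V$ among its leaves, and we call its edges *links*. Link $a$ has a *cluster* $V_a$, consisting of the vertices of $V$ below it. It also has a *bundle* $\beta_a$, which is a nonnegative measure on arcs with total mass $C_a$. The tree is built in levels $0,\dots,k$.

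**Level 0.** Apply Fact 1(a) to all arcs, viewed as undirected edges with capacities $c^0=\hat c$. The bundle of a link is $c^0$ restricted to its cut.

**Level $i\ge1$.** Let $F$ be the set of arcs refreshed since level $i-1$ was built. Let $c^i$ equal $\hat c$ on $F$ and zero elsewhere. If $F$ is empty, leave the tree unchanged. Otherwise:

1. Let $R$ be the union of the paths from the ends of $F$ to the root.
2. Form a graph $G'$ on the nodes of $R$. Its edges are the links of $R$, with capacities $C_a$, and the arcs of $F$, with capacities $c^i$.
3. Apply Fact 1(a) to $G'$, and replace the links of $R$ by the resulting tree. Each node of $R$ keeps its children outside $R$.

The bundle of a new link is the sum of the bundles of the edges in its cut in $G'$. Here an arc $e\in F$ contributes mass $c_e^i$ at $e$. Thus $C_a$ is the capacity of that cut. The old links are saved, so the level can later be removed.

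**Lemma 2** (Tree Invariants)**.** *With levels $0,\dots,i$ in place, the height is at most $(i+1)\alpha$, and the following hold.*

*(a) If $e$ has exactly one end in $V_a$, then $\beta_a(e)\ge\sum_{j\le i}c_e^j$.*

*(b) Every $\Delta\in\mathbb R^V$ extends to all nodes, with values in $[\min\Delta,\max\Delta]$, so that*
$$\sum_aC_a|\nabla_a\Delta|\le\alpha^{i+1}\sum_{j\le i}\|\Delta\|_{c^j}.$$
*Here $\nabla_a\Delta$ is the value at the child minus the value at the parent.*

*Proof:* We use induction on $i$. Each level adds at most $\alpha$ to the height.

(a) This is immediate at level 0. At a later level, links outside $R$ keep their clusters, and these contain no end of $F$. Now suppose that a new link separates the ends of $e$. Its cut in $G'$ separates their lowest ancestors in $R$. It therefore contains an old link on the old path between the ends of $e$, and this link supplies $\sum_{j<i}c_e^j$. If $e\in F$, the cut also contains $e$ itself.

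(b) Fix values $\Delta$ on the leaves of a tree from Fact 1(a). By linear programming duality, the least value of $\sum_aC_a|\nabla_a\Delta|$ over extensions equals the largest $\langle b,\Delta\rangle$ over the demands allowed in Fact 1(a). Routing such a demand bounds $\langle b,\Delta\rangle$ by $\alpha$ times the capacity-weighted variation of $\Delta$ in the input graph. Truncating the extension to the range of $\Delta$ does not increase its variation.

This proves the claim at level 0. At level $i$, first extend $\Delta$ to the old tree, and then apply the same argument to $G'$. ∎

**Implementation.** Store $y_v$ as a sum of offsets along the path from $v$ to the root, and store $\hat g(V_a)$ at each link. Reading a price, shifting a cluster and refreshing an arc each cost $\tilde O(1)$. To sample from $\beta_a/C_a$, choose a cut edge in proportion to its capacity, and recurse if it is an old link.

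When a level is added or removed, each node of $R$ keeps two numbers: its total offset from the root, and the sum of $\hat g$ over the vertices whose lowest ancestor in $R$ it is. All changed entries are recomputed from these. Adding or removing a level $i\ge1$ thus costs $\tilde O(|F|+m^{1/k})$ and leaves the state unchanged. Level 0 costs $\tilde O(m)$. Batches of all these operations have depth $\tilde O(1)$, using sorting and prefix sums.

### C. Cluster Pricing

**Algorithm Intuition.** A step shifts the prices of every cluster whose imbalance is large compared with its mass $C_a$. If the available progress is small, then either the prices are nearly optimal or the tree contains capacities that have since fallen. We rebuild repeatedly to control the second possibility.

Set
$$B=\lceil h^{1/k}\rceil,\quad H=(k+1)\alpha,\quad \kappa=4^{-k-2}\alpha^{-k-1},\quad\theta=\kappa/4,\quad\eta=\theta/(4H),$$
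$$J=20(\ln m)/\theta,\qquad\Lambda=\lceil5\log_2m\rceil,\qquad q_i=\kappa m/B^i.$$

> **Algorithm 1: Cluster pricing**
>
> **Main.** Start with $y=0$. In stage $\sigma=1,2,4,\dots,h$, refresh all arcs and call Run(0) until it stalls. Double $y$ between stages.
>
> **Run($i$), for $0\le i\le k$.** Perform the following $\Lambda$ times, and then *stall*.
> 1. Remove all levels $\ge i$ and build level $i$.
> 2. Call Run($i+1$) repeatedly until it stalls. After each call, if the total progress since Run($i$) began is at least $q_i$, exit with *success*.
>
> **Run($k+1$), called a step.**
> 1. Call link $a$ *active* if $|\hat g(V_a)|>\kappa C_a$. Put $\zeta_a=\eta\max(1,1/C_a)$ and $\Pi=\sum_{a\text{ active}}\zeta_a|\hat g(V_a)|$.
> 2. If $\Pi<q_k$, *stall*.
> 3. For all active $a$ at once, subtract $\zeta_a\,\mathrm{sign}\,\hat g(V_a)$ from the prices in $V_a$.
> 4. For each active $a$, draw $\lceil J\zeta_aC_a\rceil$ independent arcs from $\beta_a/C_a$ and refresh them.
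> 5. Record progress $\Pi$ and exit with *success*.

We use three consequences of these rules.

First, a successful step ends the current Run($k$). Every step therefore comes directly after a build of level $k$, and at that time $\sum_jc^j\ge\hat c$.

Second, whenever a build or step begins, the progress in the current Run($i$) is less than $q_i+q_{i+1}+\dots\le2q_i$.

Third, each step satisfies
$$\eta\cdot\#\{\text{active links}\}\le\sum_{a\text{ active}}\zeta_aC_a\le\Pi/\kappa.\tag{2}$$

**Lemma 3** (Descent)**.** *With probability at least $1-m^{-5}$, the following hold throughout the first $m^3$ steps. Every arc satisfies $|\gamma_e-\hat\gamma_e|\le\theta\max(1,1/\hat c_e)$. Every successful step lowers $\Psi$ by at least $\Pi/2$.*

*Proof:* In a successful step, let $\rho_e$ be the sum of $\zeta_a/\max(1,1/\hat c_e)$ over the active links that separate the ends of $e$. There are at most $2H$ such links. Each has $C_a\ge\hat c_e$ by Lemma 2(a). Hence $\rho_e\le2H\eta=\theta/2$.

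Given the past, the samples miss $e$ with probability at most
$$\exp\Big(-J\sum_{a\text{ active}}\zeta_a\beta_a(e)\Big)\le e^{-J\rho_e}.$$
Starting from a refresh of $e$, the process $\exp(J\sum\rho_e)\cdot\mathbf 1[e\text{ not refreshed since}]$ is therefore a supermartingale. The probability that $e$ ends a step unrefreshed with $\sum\rho_e>\theta/2$ is at most $e^{-J\theta/2}=m^{-10}$. Take a union bound over arcs and starting times. The accumulated drift is then at most $\theta/2$ between steps, and at most $\theta$ during a step.

Lemma 1(a) now applies along the whole price change $\Delta$. By Lemma 2(a) and (2), $\|\Delta\|_{\hat c}\le\Pi/\kappa$. Thus
$$\Psi(y+\Delta)-\Psi(y)\le\langle\hat g,\Delta\rangle+2\theta\|\Delta\|_{\hat c}\le-\Pi+2\theta\Pi/\kappa=-\Pi/2.\qquad∎$$

We assume this event from now on. The count in Section IV-D shows that the algorithm finishes well within $m^3$ steps.

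**What a Stall Certifies.** At a stalled step, the active links have total imbalance at most $\xi:=q_k/\eta\le16Hm/h$. Extend any $\Delta\in\mathbb R^V$ as in Lemma 2(b). Since $\langle\hat g,\Delta\rangle=\sum_a\hat g(V_a)\nabla_a\Delta$, separating inactive from active links gives
$$\langle\hat g,\Delta\rangle\le4^{-k-2}\sum_{j=0}^k\|\Delta\|_{c^j}+\xi\,(\max\Delta-\min\Delta).\tag{3}$$
The capacities $c^j$ come from earlier states and may be far larger than $\hat c$. We remove them by averaging.

**Averaging over Stalls.** The last Run(0) of a stage contains one stalled step for each $\mathbf r=(r_0,\dots,r_k)\in[\Lambda]^{k+1}$. To locate it, enter the stalled call that ends repetition $r_0$, then the stalled call that ends repetition $r_1$ inside it, and so on.

Choose the $r_j$ independently, with probabilities $\omega_r\propto2^r$. For a function $f$ of the state, let $\bar f$ be its expectation at the chosen stall. Let $\bar f^{\,j}$ be its expectation at the time when that stall's level $j$ was built.

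**Lemma 4** (Averaging)**.** *If $0\le f\le m^4$ throughout the stage, then $\sum_{j=0}^k\bar f^{\,j}\le2^{k+2}\bar f+1$.*

*Proof:* If $r_j\ge2$, level $j$ was built in the state of the stall
$$\mathbf r'=(r_0,\dots,r_{j-1},r_j-1,\Lambda,\dots,\Lambda).$$
Distinct prefixes $(r_0,\dots,r_j)$ give distinct $\mathbf r'$. Since $\omega_r=2\omega_{r-1}$ and $\omega_\Lambda\ge1/2$, the prefix has at most $2^{k-j+1}$ times the probability of $\mathbf r'$. Also, $\omega_1\le2m^{-5}$. Hence $\bar f^{\,j}\le2^{k-j+1}\bar f+2/m$. Sum over $j$. ∎

### D. Proof of Theorem 1

*Proof:* **Prices.** We show by induction that every stage starts with $\Psi=\tilde O(m)\le m^2$, and that $\bar W=\tilde O(m)$ in every stage. The first stage starts with $\Psi\le m$.

During a stage, $\Psi$ does not increase, so Lemma 1(c) applies throughout. The total progress is then $\tilde O(m)$ by Lemma 3, so the stage ends. Lemma 1(a,c) also bounds $\sum_e\hat c_e$ and $Z:=\|y-y^\circ\|_{\hat c}$ by $m^4$.

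Consider a stall whose level $j$ was built at prices $y^j$. That level was in place during every step since then. Lemma 2(a) and (2) give $\|y-y^j\|_{c^j}\le2q_0/\kappa=2m$. Thus $\|y-y^\circ\|_{c^j}$ is at most $2m$ plus the value of $Z$ at that build.

Apply (3) to $\Delta=y-y^\circ$, whose range has length $O(h\log m)$. By Lemma 1(a), $W\le\langle\hat g,\Delta\rangle+2\theta Z$. Averaging and using Lemma 4,
$$\bar W\le(2\theta+2^{-k-2})\bar Z+O(Hm\log m)\le\bar Z/16+O(Hm\log m).$$
Lemma 1(a,b) gives $Z\le4W+8m$, and hence $\bar W=O(Hm\log m)$. Since $\Psi$ does not increase, the stage ends with $\Psi\le\bar W+2m$. By Lemma 1(c), the next stage starts with $\Psi=O(Hm\log m)$. The constants do not depend on the stage, which completes the induction.

**Work and Depth.** Let $N_i$ be the number of calls to Run($i$) in a stage, and put $q_{k+1}=q_k$. Successful calls at one level are disjoint in time, so there are $\tilde O(m/q_i)$ of them. One call stalls at level 0, and at most $\Lambda N_{i-1}$ stall at level $i\ge1$. Therefore $N_i=\tilde O(B^i)$ for $i\le k$, and $N_{k+1}=\tilde O(B^k)=\tilde O(h)$.

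By (2), a build of level $i\ge1$ has $|F|=\tilde O(q_{i-1})$. All builds and removals thus cost
$$\tilde O(mB+hm^{1/k})=\tilde O(mh^{1/k}),$$
where we used $h\le m$.

To find the active links, inspect those that were active in the previous step and those created, restored or updated since. Charge the latter to the operations that touched them. By (2), each step then costs $\tilde O(1+\Pi)$, and the steps cost $\tilde O(m)$ in total. There are $O(\log m)$ stages, and the total depth is $\tilde O(h)$.

**Recovering a Flow.** Consider the last stage, where $\sigma=h$. Use the log to compute the averages $\bar x$ and $\bar c$ of the stored values $\hat x$ and $\hat c$. Only $\Lambda^{k+1}=\tilde O(1)$ states are involved. On $E$,
$$\min(\bar x_e,1-\bar x_e)\ge\bar c_e/2.\tag{4}$$
Let $b$ be the net inflow of $\bar x$ restricted to $E$. Apply (3) to the indicator of a set $X\subseteq V$, and apply Lemma 4 to $f=\hat c(\partial X)$. By Lemma 1(a,c), the anchors have total flow and capacity $\tilde O(m/h)$. Dropping them gives
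$$b(X)\le2^{-k-2}\,\bar c(E\cap\partial X)+\xi'\quad\text{for all }X,\qquad \xi'=\tilde O(m/h).\tag{5}$$

View $E$ as undirected, with capacities $2^{-k-2}\bar c$. Attach a source to each $v$ with capacity $(b_v)_+$, and a sink with capacity $(-b_v)_+$. By (5), the maximum flow has value at least $\|b_+\|_1-\xi'$. Compute a $(1-1/B)$-approximation by Fact 1(b), and add its part on $E$ to $\bar x$. The remaining positive imbalance is at most $\xi'+\|b_+\|_1/B$. The new imbalance satisfies (5) with the coefficient doubled.

Do this $k$ times, doubling the capacities each time. This takes $\tilde O(mB^3)$ work and $\tilde O(B^3)\le\tilde O(h)$ depth. Initially $\|b_+\|_1\le m$, so the resulting flow $x'$ has imbalance $b'$ with
$$\|b'\|_1\le2(m/B^k+2\xi')=\tilde O(m/h).$$
Moreover, $|x'_e-\bar x_e|\le\bar c_e/4$. By (4), $x'\in[0,1]^E$ and $|x'_e-x_e^\circ|\le2|\bar x_e-x_e^\circ|$.

In every state, Lemma 1(a) gives $|\hat x_e-x_e|\le c_e/2\le|x_e-x_e^\circ|$ on $E$. Hence Lemma 1(b) yields
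$$h\sum_Ew_e(x_e^\circ-x'_e)=\sum_E\gamma_e^\circ(x_e^\circ-x'_e)+\langle b',y^\circ\rangle\le4(\bar W+2m)+h\|b'\|_1=\tilde O(m).$$

**Rounding.** On the user-server edges, vertex $v$ has load at most $1+|b'_v|$. Divide the value of each edge by the maximum of 1 and the loads at its ends. This gives a fractional matching and loses at most $\|b'\|_1$. Round the values down to multiples of $2^{-\lceil\log_2m\rceil}$, which loses at most 1.

Finally, remove one binary digit at a time, as in [16]. At each vertex, pair up the edges whose last digit is 1. This splits those edges into open trails and even closed trails. On each trail, alternately add and subtract one unit, choosing the sign that does not reduce the weight. A vertex with an unpaired edge has an odd load, so it has room for one more unit. Each digit takes $\tilde O(m)$ work and $\tilde O(1)$ depth by list ranking. The result is a matching of weight $\mathrm{OPT}-\tilde O(m/h)$. ∎

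## V. Distributed Mobile Offloading

### A. Limits of Distributed Algorithms

One move can change the correct server of many stationary users. Each of them can learn this only through a collision.

**Theorem 2** (Distributed Lower Bound)**.** *Let $p\le1/4$, $d\ge2$, $S\ge U\ge p^{-1/2}$ and $T\ge4p^{-1/2}$. There is an instance with independent Markov mobility on which every distributed algorithm has*
$$\mathcal R(T)\ge\sqrt p\,UT/60.$$
*This holds even if users know the instance and share random bits.*

*Proof:* Let $n=\lceil p^{-1/2}\rceil$. Form $\lfloor U/n\rfloor$ blocks, each with $n$ servers and $n$ users. Within a block, stationary user $j\in[n-1]$ is in range of servers $j$ and $j+1$. The last user is in range of only server 1 or only server $n$, and switches between these two locations with probability $1/n$ per round. Leftover users have no server in range. All $Y_u$ and $\mu_{u,s}$ equal 1. The average move probability is at most $1/n^2\le p$.

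In each round, a block has exactly one assignment of value $n$. The correct server of every stationary user depends on the mobile user's location. Let $L_t$ be the block's expected loss in round $t$, and let $\chi_{j,t}$ be the probability that user $j$ collides. A colliding user is unserved with probability at least $1/2$, so $\sum_j\chi_{j,t}\le2L_t$. Also, user $j$ chooses a wrong server with probability at most $L_t$.

Fix $t>n$. Condition on the history through round $t-n$ and on all random bits of the algorithm. If user $j$ has no collision in rounds $t-n+1,\dots,t-1$, its feedback is determined by its own actions. It then chooses a server in round $t$ that is fixed by the conditioning. However, each location of the mobile user in round $t$ has conditional probability at least $\frac12\big(1-(1-2/n)^n\big)>0.4$. Therefore
$$0.4\le L_t+\sum_{t'=t-n+1}^{t-1}\chi_{j,t'}.$$
Averaging over the $n-1$ stationary users and summing over $t$ gives $0.4(T-n)\le3\sum_tL_t$. Since $T\ge2n$, each block loses at least $T/15$. There are at least $U/(2n)\ge\sqrt p\,U/4$ blocks. ∎

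### B. Edge-Pool: Computing through Collisions

**Algorithm Intuition.** A small pool of users gives up its rewards and runs Algorithm 1 on behalf of everyone else. The work bound in Theorem 1 keeps the pool small. The depth bound lets the pool finish before its input becomes too old.

Reserve one server for *parking*. Two users can exchange a bit on any other server that nobody else selects. The receiver selects that server. The sender joins it to send 1, and parks to send 0.

**Lemma 5** (Simulation)**.** *Using $2P+1$ reserved servers, $2P$ users can simulate $N\le\mathrm{poly}(S)$ steps of a $P$-processor PRAM with $O(\log S)$-bit words. The simulation takes $\tilde O(N)$ rounds and fails with probability at most $1/S$.*

*Proof:* We use the standard hashing method [17]. Half of the users act as processors and half as memory modules. Each owns a server. One processor draws a $\Theta(\log S)$-wise independent hash from addresses to modules and spreads it along a binary tree. With probability at least $1-1/S$, every module receives $O(\log S)$ distinct addresses in every step.

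In each step, the processors sort their requests by module and address using a fixed sorting network. They merge duplicates and rank each module's requests using prefix sums. These operations use a predetermined sequence of $\tilde O(1)$ pairings. In slot $j$, the processor holding a module's $j$th request talks to that module on the module's server. The replies are then copied to the duplicates and sorted back. No server carries two conversations at once. ∎

**Edge-Pool Description.** Assume $pd\le1/100$ and $U\ge p^{-1/2}$. Let $h$ be the power of two in $[\sqrt{d/p},2\sqrt{d/p})$, and set
$$k=\max(3,\lceil3/\delta\rceil),\qquad m=5dU,\qquad P=\lceil dU/h\rceil.$$
Then $10d\le h\le\min(m,1/p)$ and $P\le2dU/h\le U/5$.

> **Algorithm 2: Edge-Pool**
>
> **Initialization.** The first $2P$ users form the pool, and the first $2P+1$ servers are reserved. Divide the other users evenly among the processors.
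>
> **For each epoch of $\tau$ rounds:**
> 1. *Estimation.* At the start of the epoch, each user outside the pool lists its unreserved, in-range servers with weights
> $$\tilde w_{u,s}=Y_u\min\Big(1,\ \bar\mu_{u,s}+\sqrt{2\ln(ST)/z_{u,s}}\Big),$$
> rounded up to multiples of $1/h$. Here $\bar\mu_{u,s}$ averages its $z_{u,s}$ Bernoulli samples, and the minimum is 1 if $z_{u,s}=0$. Zero weights are omitted.
> 2. *Reporting.* Each such user sends its list to its processor in a fixed slot.
> 3. *Allocation.* The pool runs the algorithm of Theorem 1 through Lemma 5. It returns the assignments in fixed slots.
> 4. *Service.* Throughout the epoch, when not communicating, each user outside the pool requests the server assigned to it in the previous epoch. It parks if it has no valid assignment.

Reporting takes $\tilde O(d\lceil U/P\rceil)=\tilde O(h)$ rounds. By Brent's scheduling principle, allocation takes $\tilde O(mh^{3/k}/P+h)$ rounds. We can therefore fix an epoch length with
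$$h\le\tau=\tilde O(h^{1+3/k})\le\tilde O\big(\sqrt d\,p^{-1/2-\delta}\big).\tag{6}$$
A computation that overruns its time is abandoned. The pool starts afresh in each epoch, so failures do not propagate.

**Theorem 3** (Edge-Pool Regret)**.** *Fix $\delta>0$, and let $S\ge U\ge p^{-1/2}$. There is a distributed algorithm that, on every instance of Section III, satisfies*
$$\mathcal R(T)\le\tilde O\big(\sqrt d\,p^{1/2-\delta}\big)\,U\,(T+S/p)+O\big(U\sqrt{ST\ln(ST)}\big).$$

*Proof:* If $pd>1/100$, the claim follows from $\mathcal R(T)\le UT$. Otherwise, use Edge-Pool.

By Hoeffding's inequality, all empirical means stay within their confidence radii, except with probability at most $2(ST)^{-2}$. This exception costs $O(1)$, so assume that it does not occur. The first epoch costs at most $U\tau$. Each computation fails with probability at most $2/U$, so failures cost $O(T)$ in expectation.

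Consider a round $t$ whose matching $\mathcal M$ was computed successfully. Let $D_t$ be the set of users that have moved since the previous epoch began. For the other users outside the pool, the reported weights are upper bounds on the true ones. Removing one user or server lowers the optimum by at most 1. Theorem 1 therefore gives
$$\mathrm{OPT}_t\le\tilde w(\mathcal M)+|D_t|+4P+1+\tilde O(m/h).$$

Call a pair in $\mathcal M$ *served* if its user is outside $D_t$ and is not communicating. A served pair has no collision and yields a new sample. The regret of round $t$ is thus at most
$$2|D_t|+\#\{\text{communicating users outside the pool}\}+\tilde O(dU/h)+\sum_{\text{served }(u,s)}(\tilde w_{u,s}-Y_u\mu_{u,s}).$$

We sum these terms over $t$. Each move contributes to $D_t$ for at most $2\tau$ rounds, so the first term totals at most $4\tau pUT$ in expectation. A user outside the pool communicates for $\tilde O(d)$ rounds per epoch. The second and third terms therefore total $\tilde O(dU/h)(T+\tau)$. This also absorbs the cost of failures and the rounding cost $UT/h$.

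When a pair is served for the $n$th time, its reported weight is based on at least $n-1-2\tau$ samples. A pair served $N_{u,s}$ times thus contributes $O\big(\tau+\sqrt{N_{u,s}\ln(ST)}\big)$ to the last term, apart from rounding. Since $\sum_sN_{u,s}\le T$, the Cauchy–Schwarz inequality bounds the total by
$$O\big(US\tau+U\sqrt{ST\ln(ST)}\big).$$
Substituting (6) and $d/h\le\sqrt{dp}$ completes the proof. ∎

Theorems 2 and 3 together determine the exponent, since $\delta$ is arbitrary.

**Corollary 1** (Square-Root Law)**.** *Fix $d\ge2$, and let $p\to0$ with $p^{-1/2}\le U\le S\le\exp(p^{-o(1)})$. Then*
$$\limsup_{T\to\infty}\ \inf_{\text{distributed algorithms}}\ \sup_{\text{instances}}\ \frac{\mathcal R(T)}{UT}=p^{1/2+o(1)}.$$

## VI. Comparing Allocation Methods

This comparison is analytical; we report no experiments. Take $d$ to be constant. Suppose that the pool runs a solver with error $1/h$ per user, work $Uh^a$ and depth $h^b$. The proof of Theorem 3 then gives a long-run regret per user and round of about $1/h+p(h^{1+a}+h^b)$. Table I shows the resulting guarantees.

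| Method | Regret per user and round |
|---|---|
| Sequential almost-linear solver [9], [10] | $\sqrt p+pU^{1+o(1)}$ |
| Auction or accelerated solver [6]–[8] | $p^{1/3}$ |
| **Cluster pricing (Theorem 3)** | $p^{1/2-\delta}$ |
| Lower bound (Theorem 2) | $p^{1/2}$ |

TABLE I: Guarantees of Edge-Pool with different solvers, omitting logarithmic factors.

## VII. Conclusion

In large networks with bounded range, the worst-case price of giving up a central controller is the square root of the mobility rate, up to logarithmic factors and an arbitrarily small power of $p$. Collision feedback suffices to attain it, even with unknown rewards and arbitrary mobility.

The result is asymptotic: the logarithmic factors are large, and Edge-Pool is not proposed as a practical protocol. It also offers no privacy from the users in the pool. We do not know whether the factor $\sqrt d$ is necessary. Under independent mobility, local sparsification [18] may reduce it. Finally, our lower bound gives users unequal move probabilities. If every user moves independently with probability at most $p$, Theorem 3 still applies, but the optimal exponent remains open.
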